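\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Finite stochastic shortest path equivalents\\ of linear positive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal control of a positive linear system with linear cost and homogeneous input constraints is known to reduce to a finite Stochastic Shortest Path (SSP) problem when the constraint matrix is invertible and every closed loop is substochastic. We remove both conditions. If the state costs are positive and the value is finite for every initial state, an explicit finite SSP gives the exact optimal cost and an optimal feedback law, even for unstable plants. Its transitions depend only on the dynamics, the constraints and a bound $H$ on the $\ell_1$ gain of an optimal closed loop. Up to factors polynomial in the dimension, it has $H$ states and $H^2$ state--action pairs. We also give lower bounds for reformulations that reproduce cumulative states and inputs. If such a reformulation has polynomially many actions in $H$, it may need $H^{1-\eta}$ states, for any fixed $\eta>0$. Without a limit on the actions, it may need total size $2^{\Omega(n^{1/3})}$ for a system of order $n$.
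\end{abstract}

\section{Introduction}

This paper concerns the relation between optimal control of positive linear systems and Stochastic Shortest Path (SSP) problems \citep{BT91}. \citet*{ORT24} showed that every SSP is a positive control problem with linear cost. Their main result, Theorem~3, rewrites a positive control problem as a finite SSP under two conditions: the constraint matrix $E$ is invertible, and all closed-loop matrices are column substochastic. The second condition excludes every plant that can amplify its state. For such plants, their Proposition~5 uses an SSP with infinitely many states. We show that finitely many states suffice without either condition, and we bound from both sides how many are needed.

Explicit solutions of the Bellman equation for positive systems were obtained by \citet{R22} and extended to coupled input constraints by \citet*{OTR24}. A more general theory is developed by \citet{LR24} and \citet{LB25}. Decision processes whose transition rates may sum to more than one also appear as branching Markov decision chains \citep{RW82} and affine monotonic models \citep{B19}. The classical reduction of such a process to an ordinary one is the diagonal scaling of Hoffman and Veinott \citep{V69}, extended to general state spaces by \citet{FH19}. It assumes that every policy is stable and applies one scaling to all of them. Example~\ref{ex} below shows that even the stabilizing policies need not share a scaling.

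Our approach is to let the controller choose the scaling, from a finite set of levels stored in the SSP state. This combines the Hoffman--Veinott scaling with the weighted copies of states used by \citet{ORT24}. It is a multiplicative counterpart of the bounded counters used for energy and mean payoff games \citep{B11,FGO18}. In that additive setting, \citet*{FGO18} prove a nearly linear lower bound on universal graphs in terms of the largest weight. Our lower bound borrows their use of many nearly balanced cycles. It needs a different argument, since an SSP can randomize and its states need not correspond to nodes of the original network.

Theorem~\ref{th:main} is the equivalence. The SSP is built without solving the control problem, and its number of states is linear in a bound $H$ on the $\ell_1$ gain of an optimal closed loop. Theorem~\ref{th:lower} treats all finite reformulations that reproduce cumulative states and inputs, in the sense of Definition~\ref{def:rep}. It shows that their size cannot be bounded by a polynomial in the dimension, and that the exponent of $H$ in our number of states is optimal among those with polynomially many actions.

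Section~2 states the control problem. Section~3 constructs the SSP and proves the equivalence. Section~4 contains the lower bounds, and Section~5 concludes.

\subsection{Notation}

Inequalities between vectors or matrices hold entry by entry. We write $e_v$ for a unit vector, $\mathbf 1$ for the vector of ones, and $\|M\|_1$ for the largest absolute column sum of $M$. A matrix is stable if its spectral radius is less than one.

\section{Problem setup}

For $x_0\in\mathbb R^n_+$, the problem under study is
\begin{equation}\label{eq:prob}
\begin{aligned}
\text{Minimize}\quad &\sum_{t=0}^\infty\big[s^\top x(t)+r^\top u(t)\big]\\
\text{subject to}\quad &x(t+1)=Ax(t)+Bu(t),\quad x(0)=x_0,\\
&u(t)\ge0,\quad \mathbf 1^\top u_i(t)\le E_i^\top x(t),\quad i=1,\dots,n.
\end{aligned}
\end{equation}
The input $u\in\mathbb R^m$ consists of groups $u_i\in\mathbb R^{m_i}$. Its entry $u_{ij}$ has column $B_{ij}$ in $B$ and cost $r_{ij}$. We assume $s>0$ and $r\ge0$, and put $\underline s=\min_v s_v$. The matrix $E\ge0$, with rows $E_i^\top$, may be singular.

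A group with $m_i=0$, with $E_i=0$, or with all $B_{ij}=0$ cannot affect the state. We delete these groups and let $i$ range over the others. By changing the unit of $u_i$ we arrange that $\max_v E_{iv}=1$. It is convenient to treat the slack as an input:
\[
u_{i0}=E_i^\top x-\mathbf 1^\top u_i,\qquad B_{i0}=0,\qquad r_{i0}=0 .
\]
A choice $\sigma(i)\in\{0,\dots,m_i\}$ for every $i$ defines a feedback gain $K_\sigma$ through $u_{i\sigma(i)}=E_i^\top x$. Let $\mathcal K$ be the finite set of these gains.

\subsection{Linear cost and horizon}

\begin{assumption}\label{as}
$A+BK\ge0$ for every $K\in\mathcal K$.
\end{assumption}

This is the positivity assumption of \citet{ORT24}. They state it for a larger set of gains, whose closed-loop columns are convex combinations of those above. We use the following part of a known result.

\begin{thm}[\citealp{OTR24}]\label{th:known}
Let Assumption~\ref{as} hold and let \eqref{eq:prob} have a finite value for every $x_0\ge0$. Then the value is $p^\top x_0$, where $p\ge0$ satisfies
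\begin{equation}\label{eq:p}
p=s+A^\top p+\sum_i\zeta_iE_i,\qquad \zeta_i=\min_{0\le j\le m_i}\big(r_{ij}+B_{ij}^\top p\big).
\end{equation}
\end{thm}

If $\sigma(i)$ attains the minimum in \eqref{eq:p} for each $i$, then $p=s+K_\sigma^\top r+(A+BK_\sigma)^\top p$. Since $s>0$, the gain $K_\sigma$ is then stabilizing, and it is optimal for every $x_0$.

The \emph{horizon} of a stabilizing gain is the closed-loop $\ell_1$ gain
\[
H(K)=\|(I-A-BK)^{-1}\|_1 ,
\]
and $H(K)=\infty$ for other gains. For a substochastic closed loop, this is the largest expected time to absorption. An optimal gain satisfies
\begin{equation}\label{eq:Hp}
H(K)\le\max_v p_v/\underline s ,
\end{equation}
because the stage cost is at least $\underline s\,\mathbf 1^\top x$. Any upper bound on $p$, such as the cost of one stabilizing controller, therefore bounds the horizon of the optimum.

The \emph{occupation vector} of an admissible trajectory is $(X,U)=\sum_t(x(t),u(t))$. Its cost is $s^\top X+r^\top U$. Let $\mathcal Y(x_0)$ be the set of finite occupation vectors from $x_0$.

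\section{The equivalent finite problem}

A \emph{transition structure} consists of finitely many states, one of which is an absorbing goal, a finite action set at each other state, and transition probabilities $P(w'|w,a)$. A state $w$ together with one of its actions $a$ is called a \emph{pair}. Policies may be randomized and history dependent. A policy is \emph{proper} from $w$ if it reaches the goal from $w$ in finite expected time. Sums along a run stop at the goal.

\begin{definition}[SSP]\label{def:ssp}
An SSP is a transition structure with a proper policy from every state and a cost $\mathcal C(w,a)>0$ for every pair. The least expected total cost from $w$ is denoted $J^*(w)$.
\end{definition}

Such a problem meets all requirements of \citet[Definition~1]{ORT24}. For $E=I$, their reformulation preserves more than the optimal value: its transitions do not depend on $(s,r)$, and its policies reproduce trajectories of the system. The next definition records this property.

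\begin{definition}[Representation]\label{def:rep}
A \emph{representation of horizon $H$ from $x_0$} is a transition structure with an initial state $w_0$ and labels $\ell(w,a)\in\mathbb R^{n+m}$, of any sign, such that:
\begin{itemize}
\item[(R1)] for every policy that is proper from $w_0$, the \emph{total} $\mathbb E\sum_t\ell(w_t,a_t)$ lies in $\mathcal Y(x_0)$;
\item[(R2)] for every $K\in\mathcal K$ with $H(K)\le H$, the occupation vector of $u=Kx$ from $x_0$ is the total of such a policy.
\end{itemize}
\end{definition}

One non-goal state with an action for each stabilizing gain is always a representation. It requires every gain to be evaluated, and there can be exponentially many. We therefore count both states and pairs.

\subsection{Reformulation}\label{sec:con}

The first lemma replaces the invertibility of $E$. Let $\underline B_i$ be the entrywise minimum of $B_{i0},\dots,B_{im_i}$, and put
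\[
\bar A=A+\sum_i\underline B_iE_i^\top,\qquad \bar B_{ij}=B_{ij}-\underline B_i .
\]

\begin{lemma}\label{lem:split}
Under Assumption~\ref{as} we have $\bar A\ge0$, $\bar B_{ij}\ge0$ and
\[
Ax+Bu=\bar Ax+\sum_i\sum_{j=0}^{m_i}\bar B_{ij}u_{ij}.
\]
\end{lemma}

\begin{proof}
Fix a row $l$ and let $\sigma(i)$ minimize the $l$th entry of $B_{ij}$. Row $l$ of $\bar A$ equals row $l$ of $A+BK_\sigma$, so it is nonnegative. The inequality $\bar B_{ij}\ge0$ holds by definition, and the identity follows from $\sum_{j\ge0}u_{ij}=E_i^\top x$.
\end{proof}

The result has the nonnegative bilinear form of \citet[Example~2.1]{LB25}. We read it as a network $\mathcal N$. Each \emph{move} $a$ consumes one unit at a node $\nu(a)$, produces a nonnegative vector $M_a$ of \emph{offspring}, and carries a tag $\tau_a\in\mathbb R^{n+m}$. There are two kinds of nodes.
\begin{itemize}
\item The \emph{state node} $v$ has one move. Its offspring is $\sum_l\bar A_{lv}e_l+\sum_iE_{iv}e_{\hat\imath}$, and its tag is the unit vector of the coordinate $x_v$.
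\item The \emph{input node} $\hat\imath$ has moves $j=0,\dots,m_i$. The offspring is $\bar B_{ij}$, placed on the state nodes. The tag is the unit vector of $u_{ij}$, or zero for $j=0$.
\end{itemize}
Let $\Delta$ be an integer with $2\le\Delta\le2n$ that bounds the number of nonzero entries of these offspring vectors.

We next limit each move to two offspring nodes. An offspring vector $\sum_{l=1}^gc_le_{\nu_l}$ with $g\ge3$ is replaced by $c_1e_{\nu_1}+e_{\nu'}$. Here $\nu'$ is a new node with a single move, which has zero tag and offspring $\sum_{l=2}^gc_le_{\nu_l}$. Repeating this attaches a chain of at most $\Delta-2$ nodes to each original move. The network now has at most $(n+2m)\Delta$ nodes and at most that many moves.

A \emph{flow} from $e_v$ is a vector $y\ge0$ with $\sum_ay_a(e_{\nu(a)}-M_a)=e_v$. A flow is constant along each chain. By Lemma~\ref{lem:split}, the vector $(X,U)=\sum_ay_a\tau_a$ therefore satisfies
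\begin{equation}\label{eq:bal}
X=e_v+AX+BU,\qquad \sum_{j=0}^{m_i}U_{ij}=E_i^\top X,
\end{equation}
where $U_{i0}$ is the flow on move $0$ of $\hat\imath$.

Every cycle of $\mathcal N$ passes through a state node. We can thus define $\phi_v=0$ at state nodes and $\phi_\nu=1+\max_{a:\nu(a)=\nu}M_a^\top\phi$ at all other nodes. At input nodes and in their chains, $\phi_\nu\le\Delta-1$. Since $E_{iv}\le1$, the move of a state node has $M_a^\top\phi\le\Delta-2+\Delta(\Delta-1)=\Delta^2-2$. Hence $0\le\phi\le\Delta^2\mathbf 1$ and
\begin{equation}\label{eq:psi}
\psi_a:=\phi_{\nu(a)}-M_a^\top\phi\ \ge\
\begin{cases}1-\Delta^2&\text{if $\nu(a)$ is a state node,}\\ 1&\text{otherwise.}\end{cases}
\end{equation}

Fix $H\ge1$ and put $L=\lceil\Delta^2(H+1)\rceil$. Let $\mathcal N_\sigma$ be obtained from $\mathcal N$ by deleting, at each input node $\hat\imath$, the moves other than $\sigma(i)$ together with their chains. The second lemma gives every gain of horizon at most $H$ its own integer scaling.

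\begin{lemma}\label{lem:level}
If $H(K_\sigma)\le H$, there is a vector $\omega$ with entries in $[1,L]$ such that every move $a$ of $\mathcal N_\sigma$ satisfies
\begin{equation}\label{eq:omega}
\omega_{\nu(a)}\ge1+M_a^\top\omega .
\end{equation}
The integer vector $k^\sigma=\lfloor\omega\rfloor$ satisfies $M_a^\top k^\sigma\le k^\sigma_{\nu(a)}$ for the same moves.
\end{lemma}

\begin{proof}
Let $h=\mathbf 1+(A+BK_\sigma)^\top h$, so that $\mathbf 1\le h\le H\mathbf 1$. Extend $h$ to the other nodes of $\mathcal N_\sigma$ by $h_{\nu(a)}=M_a^\top h$. Lemma~\ref{lem:split} gives $h_v=1+M_a^\top h$ for the move $a$ of a state node $v$. In particular $E_{iv}h_{\hat\imath}\le h_v$, and a choice of $v$ with $E_{iv}=1$ shows that $h_{\hat\imath}\le H$. Along a chain, $h$ does not increase. Thus $0\le h\le H\mathbf 1$ on all of $\mathcal N_\sigma$.

Put $\omega=\Delta^2h+\phi$. Then $0\le\omega\le L\mathbf 1$, and \eqref{eq:psi} gives \eqref{eq:omega}, which implies $\omega\ge\mathbf 1$. Finally,
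$M_a^\top k^\sigma\le M_a^\top\omega\le\omega_{\nu(a)}-1\le k^\sigma_{\nu(a)}$.
\end{proof}

The SSP offers all such scalings at once. Its components are as follows.
\begin{itemize}
\item \emph{States.} Besides the goal, there is a state $(\nu,k)$ for each node $\nu$ and each \emph{level} $k\in\{1,\dots,L\}$. It stands for $L/k$ units at $\nu$. The initial condition $e_v$ corresponds to $(v,L)$.
\item \emph{Actions.} An action at $(\nu,k)$ consists of a move $a$ at $\nu$ and a level $k_{\nu'}$ for each of its offspring nodes, subject to
\begin{equation}\label{eq:act}
\sum_{\nu'}(M_a)_{\nu'}k_{\nu'}\le k .
\end{equation}
The last offspring node, in a fixed order, must receive the largest level in $\{1,\dots,L\}$ that \eqref{eq:act} permits given the other level. Each move thus yields at most $L$ actions at a state.
\item \emph{Transitions.} The next state is $(\nu',k_{\nu'})$ with probability $(M_a)_{\nu'}k_{\nu'}/k$. The remaining probability goes to the goal.
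\item \emph{Labels and costs.} These are
\begin{equation}\label{eq:cost}
\ell=\frac Lk\,\tau_a,\qquad \mathcal C=\frac Lk\Big[(s,r)^\top\tau_a+\frac{\underline s}{\Delta^2}\,\psi_a\Big].
\end{equation}
\end{itemize}
Lastly, we delete the states that have no proper policy and the actions that can lead to them. This step depends only on the transition graph and leaves the proper policies unchanged. The term $\psi_a$ in \eqref{eq:cost} is a potential-based shaping \citep{NHR99}, included to make every cost strictly positive.

\subsection{Equivalence}

\begin{thm}\label{th:main}
Let Assumption~\ref{as} hold and suppose that $H(K)\le H$ for some $K\in\mathcal K$. The transition structure of Section~\ref{sec:con} is independent of $(s,r)$. It has $O((n+m)\Delta^3H)$ states and $O((n+m)\Delta^5H^2)$ pairs, each with at most three successors. Moreover:
\begin{itemize}
\item[(i)] For every $v$, it is a representation of horizon $H$ from $e_v$, with initial state $(v,L)$.
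\item[(ii)] For all $s>0$ and $r\ge0$, the costs \eqref{eq:cost} make it an SSP. A proper policy from $(v,L)$ with total $(X,U)$ has expected cost $s^\top X+r^\top U$.
\item[(iii)] If some optimal gain in $\mathcal K$ has horizon at most $H$, in particular if $p\le H\underline s\,\mathbf 1$, then $J^*(v,L)=p_v$ for every $v$. In that case, take any policy that is optimal from all states $(v,L)$, and let $\sigma(i)$ be any move that it uses at $\hat\imath$ with positive probability from one of these states. Then $K_\sigma$ is optimal for \eqref{eq:prob}.
\end{itemize}
\end{thm}

\begin{proof}
There are at most $(n+2m)\Delta L+1$ states and $(n+2m)\Delta L^2$ pairs, which gives the size bounds.

For a policy started at $(v,L)$, define
\[
\mu(t)=\mathbb E\Big[\frac L{k_t}e_{\nu_t}\Big],\qquad
y_a(t)=\mathbb E\Big[\frac L{k_t}\,\mathbf 1\{\text{move $a$ is used at time $t$}\}\Big],
\]
where the goal contributes zero. The levels cancel in the transition probabilities, so
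\begin{equation}\label{eq:mean}
\mu(0)=e_v,\qquad \mu(t)=\sum_ay_a(t)e_{\nu(a)},\qquad \mu(t+1)=\sum_ay_a(t)M_a .
\end{equation}
Since $1\le L/k\le L$, the policy is proper exactly when $\sum_t\mathbf 1^\top\mu(t)<\infty$. In that case $y=\sum_ty(t)$ is a flow from $e_v$, and the total $(X,U)=\sum_ay_a\tau_a$ satisfies \eqref{eq:bal}.

We first show (R2). Let $H(K_\sigma)\le H$. Use only moves of $\mathcal N_\sigma$, and when a move has two offspring nodes, give the first its level in $k^\sigma$. If the current state $(\nu,k)$ has $k\ge k^\sigma_\nu$, Lemma~\ref{lem:level} shows that this action exists and that the last offspring node receives at least its level in $k^\sigma$. The inequality $k\ge k^\sigma_\nu$ holds at $(v,L)$, so it holds until the goal is reached. By \eqref{eq:omega} and \eqref{eq:mean},
\[
\omega^\top\mu(t+1)\le\omega^\top\mu(t)-\mathbf 1^\top\mu(t),
\]
so the policy is proper. Its total satisfies \eqref{eq:bal} with $U=K_\sigma X$. Hence $X=(I-A-BK_\sigma)^{-1}e_v$, as required.

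For (R1), take any proper policy. Put $\theta_{ij}=U_{ij}/E_i^\top X$. If $E_i^\top X=0$, put $\theta_{i0}=1$ and $\theta_{ij}=0$ for $j\ge1$. The feedback $u_{ij}=\theta_{ij}E_i^\top x$ is admissible, and its closed-loop matrix is
\[
\Phi=\bar A+\sum_{i}\sum_{j\ge0}\theta_{ij}\bar B_{ij}E_i^\top\ge0 .
\]
By \eqref{eq:bal} we have $X=e_v+\Phi X$, and so $X':=\sum_t\Phi^te_v\le X$. If $X_l>0$, some run of positive probability leads from node $v$ to node $l$. Consecutive state nodes on this run are joined by positive entries of $\Phi$, so $X'_l>0$. It follows that $X\le cX'$ for some constant $c$, and
\[
0\le X-X'=\lim_{t\to\infty}\Phi^tX\le c\lim_{t\to\infty}\Phi^tX'=0 .
\]
Thus $(X,U)$ is the occupation vector of this feedback, and (i) is proved.

By \eqref{eq:psi}, every cost in \eqref{eq:cost} is at least $\underline s/\Delta^2$. For a flow from $e_v$ we have $\sum_ay_a\psi_a=\phi_v=0$. This proves (ii), and it shows that improper policies have infinite cost.

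Now (R1) gives $J^*(v,L)\ge p_v$. Under the hypothesis of (iii), (R2) gives equality, and \eqref{eq:Hp} gives the stated sufficient condition. Finally, \eqref{eq:p} and \eqref{eq:bal} imply
\[
s^\top X+r^\top U-p_v=\sum_i\sum_{j=0}^{m_i}U_{ij}\big(r_{ij}+B_{ij}^\top p-\zeta_i\big).
\]
All terms on the right are nonnegative. An optimal policy can therefore use move $j$ at $\hat\imath$ only if $j$ attains the minimum in \eqref{eq:p}. It uses some move at $\hat\imath$ when started from any $(v,L)$ with $E_{iv}>0$, since $X_v\ge1$. Hence $\sigma$ is well defined and $K_\sigma$ is optimal.
\end{proof}

\begin{corollary}
Let Assumption~\ref{as} hold and let \eqref{eq:prob} have a finite value for every $x_0\ge0$. For all sufficiently large $H$, the construction gives the exact optimal cost and an optimal gain simultaneously for all $s>0$ and $r\ge0$.
\end{corollary}

\begin{proof}
By Theorem~\ref{th:known}, the finite set $\mathcal K$ contains a stabilizing gain, and for each $(s,r)$ some stabilizing gain is optimal. Take $H$ to be at least the largest finite value of $H(K)$.
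\end{proof}

\begin{example}\label{ex}
Let $E=I$, $m_1=m_2=1$ and
\[
A=\begin{bmatrix}0&1\\2&0\end{bmatrix},\qquad B=\begin{bmatrix}0&-3/4\\-3/2&0\end{bmatrix}.
\]
The plant is unstable, and either input alone stabilizes it. A scaling $k>0$ with $(A+BK)^\top k\le k$ must satisfy $k_2\ge k_1$ if only $u_1$ is used, and $k_1\ge2k_2$ if only $u_2$ is used. No scaling serves both gains, although each is optimal when the other input is expensive enough.

Since $E=I$, we may merge each input node with its state node. Three states besides the goal then suffice:
\begin{center}
\begin{tabular}{c|ll}
state & input off & input on\\ \hline
$(1,2)$ & to $(2,1)$ with probability $1$ & to $(2,1)$ with probability $1/4$\\
$(1,1)$ & not available & to $(2,1)$ with probability $1/2$\\
$(2,1)$ & to $(1,1)$ with probability $1$ & to $(1,2)$ with probability $1/2$
\end{tabular}
\end{center}
At $(v,k)$, charge $s_v/k$ with the input off and $(s_v+r_v)/k$ with it on. All three stabilizing gains can be followed from $(1,2)$ and from $(2,1)$. Hence $p_1=2J^*(1,2)$ and $p_2=J^*(2,1)$ for all costs. The unstable gain cannot be followed, but its cost is infinite in any case.
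\end{example}

\subsection{Systems with a common scaling}

When one scaling serves all gains, each node needs only one level. The case $k=\mathbf 1$ of the next statement is the setting of \citet[Theorem~3]{ORT24}, now with arbitrary $E$.

\begin{proposition}\label{prop:common}
Let Assumption~\ref{as} hold and let \eqref{eq:prob} have a finite value for every $x_0\ge0$. Suppose that some real vector $k>0$ satisfies $(A+BK)^\top k\le k$ for all $K\in\mathcal K$. Then there is an SSP with at most $2n+1$ states and $2n+m$ pairs such that $J^*(v)=p_v/k_v$. With initial state $v$, it is a representation of every horizon from $e_v/k_v$.
\end{proposition}

\begin{proof}
Use the network without chains. Give $v$ the single level $k_v$ and $\hat\imath$ the single level $k_{\hat\imath}=\max_j\bar B_{ij}^\top k$. The latter is positive because some $B_{ij}$ is nonzero. Condition \eqref{eq:act} holds at input nodes by definition. At state nodes it is the inequality $(A+BK_\sigma)^\top k\le k$, where $\sigma$ picks the maximizers. The proof of Theorem~\ref{th:main} now applies with $1/k$ in place of $L/k$.
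\end{proof}

\begin{remark}
The input nodes are useful even for invertible $E$. The coordinates $Ex$ of \citet[Lemma~2]{ORT24} keep the state nonnegative, but need not give nonnegative transition matrices. For instance, with $B=0$, $A=\operatorname{diag}(1/2,0)$ and $E=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$, the matrix $EAE^{-1}$ has the entry $-1/2$.
\end{remark}

\section{Lower bounds}

The size in Proposition~\ref{prop:common} is independent of the horizon. We now show that this cannot be achieved in general.

\begin{thm}\label{th:lower}
There are systems satisfying Assumption~\ref{as}, with $E=I$, with rational entries in $[-3,3]$ and with a gain of horizon at most $H$, for which the following hold.
\begin{itemize}
\item[(i)] For arbitrarily large $n$, there is such a system with $m\le3n$, entries of $O(n^{1/3})$ bits and $H=2^{O(n^{1/3})}$, for which every representation of horizon $H$ from $e_1$ has $2^{\Omega(n^{1/3})}$ pairs.
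\item[(ii)] Fix $0<\eta<1$ and $C\ge1$. For arbitrarily large $H$, there is such a system with $n+m\le H^\eta$, for which every representation of horizon $H$ from $e_1$ with at most $H^C$ pairs has at least $H^{1-\eta}$ states.
\end{itemize}
\end{thm}

For the systems in (ii), Theorem~\ref{th:main} gives $H^{1+O(\eta)}$ states and $H^{2+O(\eta)}$ pairs. The exponent of $H$ in the number of states is therefore optimal.

The proof uses a network with many barely stable cycles. We show that a policy following such a cycle visits a small tuple of states that satisfy exact linear relations, and that each tuple can serve only a small fraction of the cycles.

\subsection{A ring network}

Take integers $q\ge2$, $\lambda\ge4$, $d\ge1$ and $Q\ge2$, and put
\[
D=Q(d+1),\qquad T=\lambda D,\qquad G=2^\lambda,\qquad \delta=\frac1{DG}<\frac1{10}.
\]
Arrange layers $0,\dots,T-1$ in a ring. Layer $0$ has the single node $1$, and every other layer has $q$ nodes. Divide the layers into $D$ \emph{cells} of $\lambda$ consecutive layers, numbered $0,\dots,D-1$. Divide the cells into $Q$ \emph{blocks} of $d+1$ consecutive cells.

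Each node of layer $i$ is joined to each node of the next layer by two edges, with multipliers $\gamma_i(0)$ and $\gamma_i(1)$. In one time step, the controller divides the content of each node among its outgoing edges, and each part is scaled by the multiplier of its edge. This is a system \eqref{eq:prob} with $E=I$: one edge at each node gives the column of $A$, and the differences between the other edges and this one give the columns of $B$. Assumption~\ref{as} holds, $n\le qT$ and $m\le(2q-1)n$.

For $z\in\{0,1\}^T$, let $Z_j=\sum_{i=0}^{\lambda-1}2^iz_{j\lambda+i}\in\{0,\dots,G-1\}$ be the number written in cell $j$. Let $S$ be a most frequent value of $\sum_jZ_j$, and let $\mathcal Z$ be the set of strings with this sum. There are at most $DG$ possible sums, so
\begin{equation}\label{eq:Z}
|\mathcal Z|\ge G^{D-1}/D .
\end{equation}
Choose rational multipliers of $O(\log(T/\delta))$ bits such that
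\begin{equation}\label{eq:gamma}
\Big|\ln\gamma_i(z_i)+\delta\,2^{\,i\bmod\lambda}z_i-\delta(S-1)\mathbf 1\{i=0\}\Big|\le\frac\delta{2T}.
\end{equation}
The logarithm of a product of at most $T$ consecutive multipliers has absolute value at most $1+\delta/2$. Every such product therefore lies in $[1/3,3]$.

A \emph{cycle} is given by a string $z\in\mathcal Z$ and one node in each layer. Write $\Gamma_i=\prod_{l<i}\gamma_l(z_l)$ and $\rho=\Gamma_T$. By \eqref{eq:gamma},
\[
e^{-3\delta/2}\le\rho\le e^{-\delta/2}\le1-\delta/3 .
\]
Consider the gain that sends all content of layer $i$ to the chosen node of the next layer, with multiplier $\gamma_i(z_i)$. Its horizon is at most $3T/(1-\rho)$, and hence at most
\[
H:=9T/\delta=9\lambda D^2G .
\]

Fix a representation of horizon $H$ from $e_1$. By a linear change of coordinates, we express occupation vectors and labels as vectors on the edges. Let $(\partial y)_v$ be the outflow of $y$ at $v$ minus its inflow, the latter scaled by the multipliers. By (R1), every total $y$ from $w_0$ satisfies $y\ge0$ and $\partial y=e_1$. By (R2), each cycle supports such a total.

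\begin{lemma}\label{lem:normal}
Without increasing the size or changing the totals from $w_0$, we may assume that $\ell\ge0$ and that each state $w$ has a vector $b_w\in\mathbb R^n$ with the following properties. Every total $y$ of a proper policy from $w$ satisfies $\partial y=b_w$, and every pair satisfies
\begin{equation}\label{eq:b}
b_w=\partial\ell(w,a)+\sum_{w'}P(w'|w,a)\,b_{w'} .
\end{equation}
In particular, $b_{w_0}=e_1$, and $b_w=0$ at the goal.
\end{lemma}

\begin{proof}
Keep only the states and pairs that some proper policy from $w_0$ uses with positive probability. Let $Y_w$ be the set of totals of proper policies from $w$. Some proper policy from $w_0$ reaches $w$ by a finite history of probability $\pi>0$. Its continuation is proper, so $Y_w$ is nonempty. We may replace that continuation by any proper policy from $w$. Hence, for a fixed vector $y^0$,
\[
y^0+\pi Y_w\subset\{y\ge0:\partial y=e_1\}.
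\]
Thus $\partial$ is constant on $Y_w$, and the entrywise infimum $\chi_w$ of $Y_w$ is finite. Every edge is avoided by some cycle, so $\chi_{w_0}=0$.

Taking one action and continuing properly shows that $\ell(w,a)+\sum_{w'}P(w'|w,a)Y_{w'}\subset Y_w$. The new labels $\ell(w,a)+\sum_{w'}P(w'|w,a)\chi_{w'}-\chi_w$ are therefore nonnegative. The added terms telescope in expectation, and $\chi$ vanishes at the goal, so each $Y_w$ becomes $Y_w-\chi_w$. Let $b_w$ be the value of $\partial$ on this set. The same inclusion, for the new labels, gives \eqref{eq:b}.
\end{proof}

The \emph{footprint} of a pair $(w,a)$ is the set of nodes formed by the support of $b_w$, the supports of $b_{w'}$ for all successors $w'$, and the tails of the edges on which $\ell(w,a)$ is nonzero. Suppose that the total of a proper policy from $w_0$ is supported on a cycle. Since $\ell\ge0$, all labels it uses are supported on that cycle, and so are the totals of its continuations. The footprints of the pairs it uses therefore lie on the cycle.

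From now on, assume that there are fewer than $q^d$ pairs. Choose one node in each layer, independently and uniformly. A footprint with at least $d$ nodes outside layer $0$ lies among the chosen nodes with probability at most $q^{-d}$. So some choice contains no such footprint. Fix this choice, and write $b_w(i)$ for the entry of $b_w$ at the chosen node of layer $i$. For each $z\in\mathcal Z$, fix a proper policy whose total is supported on the resulting cycle. The footprint of every pair used by these policies meets at most $d$ cells.

\subsection{Tied states}

A state $w$ \emph{touches} a cell or block if $b_w(i)\ne0$ for one of its layers. A cell that $w$ does not touch is \emph{free} for $w$. These notions do not depend on $z$.

Fix $z\in\mathcal Z$ and consider the states visited with positive probability by its policy, including the goal. Each touches at most $d$ cells. Since $\rho\ne1$, there is a unique vector $y_w$ supported on the cycle with $\partial y_w=b_w$. By \eqref{eq:b} and uniqueness, every pair used satisfies
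\begin{equation}\label{eq:y}
y_w=\ell(w,a)+\sum_{w'}P(w'|w,a)\,y_{w'} .
\end{equation}
Let $y_w(i)$ be the entry on the cycle edge leaving layer $i$. Define the normalized flow through cell $j$ by $f_w(j)=y_w(i)/\Gamma_i$, where $i$ is the last layer of the cell. Solving $b_w(i)=y_w(i)-\gamma_{i-1}(z_{i-1})y_w(i-1)$ around the ring gives
\begin{equation}\label{eq:f}
(1-\rho)f_w(j)=\sum_{i<(j+1)\lambda}\frac{b_w(i)}{\Gamma_i}+\rho\sum_{i\ge(j+1)\lambda}\frac{b_w(i)}{\Gamma_i}.
\end{equation}
Call $w$ \emph{uneven} on a block if $f_w$ is not constant on the cells of that block that are free for $w$. By \eqref{eq:f}, $f_w$ is constant on every block that $w$ does not touch.

We use two classical results. The lemma of \citet*{KKM29} states that closed subsets $\Omega_1,\dots,\Omega_Q$ of the probability simplex in $\mathbb R^Q$ have a common point, provided that every $c$ lies in some $\Omega_\beta$ with $c_\beta>0$. The sunflower lemma of \citet{ER60} states that among more than $l!\,(g-1)^l$ distinct sets of size $l$, there are $g$ whose pairwise intersections are all equal.

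\begin{lemma}\label{lem:tie}
Let $\kappa=2$ and $Q=2d$, or let $\kappa\ge2$ and $Q=(2d+1)!\,(\kappa+d)^{2d+1}$. For each $z\in\mathcal Z$, there are visited states $w_1,\dots,w_\kappa$ such that:
\begin{itemize}
\item[(a)] each $w_t$ is uneven on a block that none of the others touches;
\item[(b)] for some probability vector $\bar c$ on the cells that are free for all of them, $\sum_j\bar c_jf_{w_t}(j)$ does not depend on $t$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $F_w(\beta)$ be the maximum of $f_w$ over the cells of block $\beta$ that are free for $w$. Such cells exist, since a block has $d+1$ cells. For a probability vector $c$ on the blocks, put $V_w(c)=\sum_\beta c_\beta F_w(\beta)$. We claim that some visited state maximizing $V_w(c)$ is uneven on a block with $c_\beta>0$.

Suppose not. Let $w$ be a maximizer and $(w,a)$ a pair that is used. Each block $\beta$ with $c_\beta>0$ has a cell $j$ that misses the footprint of this pair. By \eqref{eq:y},
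\[
F_w(\beta)=f_w(j)=\sum_{w'}P(w'|w,a)f_{w'}(j)\le\sum_{w'}P(w'|w,a)F_{w'}(\beta).
\]
Averaging with weights $c_\beta$ shows that all successors are maximizers too. The goal is not a maximizer, since its value is $0$ and $V_{w_0}(c)=1/(1-\rho)$. The policy thus has positive probability of never reaching the goal. This contradicts properness and proves the claim.

Consider first $\kappa=2$ and $Q=2d$. For each block $\beta$, the claim with $c=e_\beta$ gives a state $w_\beta$ that maximizes $F_w(\beta)$ and is uneven on $\beta$. It touches at most $d-1$ other blocks. Since $Q(d-1)<\binom Q2$, there are blocks $\beta\ne\beta'$ such that $w_\beta$ does not touch $\beta'$ and $w_{\beta'}$ does not touch $\beta$. This gives (a). The difference $f_{w_\beta}-f_{w_{\beta'}}$ is nonnegative at a free cell attaining $F_{w_\beta}(\beta)$, and nonpositive at a free cell attaining $F_{w_{\beta'}}(\beta')$. Both cells are free for both states, so a suitable mixture of them gives (b).

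In the second case, let $\Omega_\beta$ be the set of $c$ for which some maximizer of $V_w(c)$ is uneven on $\beta$. It is a finite union of closed sets. By the claim and the Knaster--Kuratowski--Mazurkiewicz lemma, there is one vector $c$ with a maximizer $w_\beta$ uneven on $\beta$ for every block $\beta$.

Let $\Sigma_\beta$ consist of the blocks touched by $w_\beta$ and, for each of these, one \emph{marked} free cell that attains $F_{w_\beta}$ there. Pad $\Sigma_\beta$ to size $2d+1$ with elements used in no other set. The sunflower lemma selects $\kappa+d$ of these sets with equal pairwise intersections. A block touched by two of the selected states is then touched by all of them. Since $\kappa+d>d+1$, two of them mark the same cell in that block, and so all of them do. There are at most $d$ such common blocks. Keep $\kappa$ selected indices $\beta$ that are not common blocks. The corresponding states satisfy (a).

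In each block $\beta$, place the weight $c_\beta$ on the marked cell if one of the kept states touches the block, and on any cell otherwise. This defines $\bar c$. The chosen cell is free for every kept state $w$, and $f_w$ equals $F_w(\beta)$ there. The sum in (b) is therefore $V_w(c)$, which is the same for all maximizers.
\end{proof}

\subsection{Counting cycles}

Say that a tuple $(w_1,\dots,w_\kappa)$ \emph{serves} $z$ if it satisfies the conclusion of Lemma~\ref{lem:tie} for $z$.

\begin{lemma}\label{lem:count}
A tuple serves at most $(110D)^{\kappa-1}G^{D-\kappa}$ strings in $\mathcal Z$.
\end{lemma}

\begin{proof}
Let $j_1<\dots<j_R$ be the cells that are free for all states of the tuple. Fix $Z_j$ in the other cells, in one of $G^{D-R}$ ways. We count the served strings with these values, assuming that there is one.

Let \emph{arc} $g$ be the possibly empty set of layers between cell $j_g$ and the next of these free cells around the ring. It starts at $i_g=(j_g+1)\lambda$. Put
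\[
\alpha_{tg}=\sum_{i\in\text{arc }g}\frac{b_{w_t}(i)}{\gamma(i_g,i)},
\]
where $\gamma(i_g,i)$ is the product of the multipliers on the way from layer $i_g$ to layer $i$. These multipliers have been fixed, so the vectors $\alpha_t\in\mathbb R^R$ are the same for all strings being counted. We have $\gamma(i_g,i)=\Gamma_i/\Gamma_{i_g}$, with an additional factor $\rho$ for the layers of arc $R$ that precede cell $j_1$. Hence \eqref{eq:f} becomes
\begin{equation}\label{eq:arc}
(1-\rho)f_{w_t}(j_l)=\sum_{g<l}\frac{\alpha_{tg}}{\Gamma_{i_g}}+\rho\sum_{g\ge l}\frac{\alpha_{tg}}{\Gamma_{i_g}}.
\end{equation}
By (a), for each $t$ there are cells $j_l,j_{l+1}$ with $f_{w_t}(j_l)\ne f_{w_t}(j_{l+1})$ in a block touched only by $w_t$. Then $\alpha_{tl}\ne0$ by \eqref{eq:arc}, while $\alpha_{t'l}=0$ for $t'\ne t$. So $\alpha_1,\dots,\alpha_\kappa$ are linearly independent, and $R\ge\kappa$.

By (b) and \eqref{eq:arc}, each served string has numbers $\theta_g\in[\rho,1]$ such that $\xi_g=\theta_g/\Gamma_{i_g}$ solves
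\[
(\alpha_t-\alpha_1)^\top\xi=0,\qquad t=2,\dots,\kappa .
\]
This fixed system has rank $\kappa-1$. Choose a set $\Pi$ of $\kappa-1$ columns whose determinant has the largest absolute value. By Cramer's rule, there are fixed coefficients with $|a_{gg'}|\le1$ such that
\begin{equation}\label{eq:pivot}
\xi_g=\sum_{g'\notin\Pi}a_{gg'}\xi_{g'},\qquad g\in\Pi .
\end{equation}

Put $S_g=\sum_{j\le j_g}Z_j$ and $\hat\xi_g=e^{\delta(S_g-S+1)}$, which lies in $[1/3,e^\delta]$. By \eqref{eq:gamma} and the bounds on $\rho$, we have $|\ln\xi_g-\ln\hat\xi_g|\le2\delta$, so $|\xi_g-\hat\xi_g|\le3\delta$. Let $g_0$ be the first index outside $\Pi$. Substituting in \eqref{eq:pivot} and dividing by $\hat\xi_{g_0}$ gives
\begin{equation}\label{eq:near}
\Big|e^{\delta(S_g-S_{g_0})}-\sum_{g'\notin\Pi}a_{gg'}e^{\delta(S_{g'}-S_{g_0})}\Big|\le9D\delta,\qquad g\in\Pi .
\end{equation}

If $g<g'$ are consecutive indices outside $\Pi$, then $S_{g'}-S_g$ has at most $(g'-g)G\le2^{g'-g-1}G$ possible values. There are $R-\kappa$ such differences, so together they have at most $2^{\kappa-1}G^{R-\kappa}$ values. They determine the sums in \eqref{eq:near}. The possible values of $e^{\delta(S_g-S_{g_0})}$ are at least $1/3$, and hence at least $\delta/3$ apart. So \eqref{eq:near} leaves at most $54D+1\le55D$ values of $S_g-S_{g_0}$ for each $g\in\Pi$.

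All the differences $S_g-S_{g_0}$ together determine $Z_{j_2},\dots,Z_{j_R}$, and $\sum_jZ_j=S$ then determines $Z_{j_1}$. The tuple thus serves at most $G^{D-R}\cdot2^{\kappa-1}G^{R-\kappa}\cdot(55D)^{\kappa-1}$ strings.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $N$ be the number of non-goal states, and choose $\kappa$ and $Q$ as in Lemma~\ref{lem:tie}. The goal is never uneven, so it occurs in no serving tuple. If there are fewer than $q^d$ pairs, Lemmas~\ref{lem:tie} and~\ref{lem:count} and \eqref{eq:Z} give $N^\kappa(110D)^{\kappa-1}G^{D-\kappa}\ge G^{D-1}/D$. Hence
\begin{equation}\label{eq:N}
N\ge\frac{G^{1-1/\kappa}}{110D}.
\end{equation}

For (i), take $q=\kappa=2$, $d=\lambda$ and $Q=2\lambda$. Then $n=\Theta(\lambda^3)$, $m\le3n$, $H=2^{O(\lambda)}$, and the entries have $O(\lambda)$ bits. Either there are at least $2^\lambda$ pairs, or \eqref{eq:N} gives at least $2^{\lambda/2}/(220\lambda(\lambda+1))$ non-goal states, each with an action. In both cases there are $2^{\Omega(n^{1/3})}$ pairs.

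For (ii), take $\kappa=\lceil3/\eta\rceil$, $d=\lceil\kappa(C+1)\rceil$ and $q=\lceil G^{1/\kappa}\rceil$, with the second choice of $Q$. Let $\lambda\to\infty$. Then $D$ is constant and $H=\Theta(\lambda G)$. For large $\lambda$ we have $q^d\ge G^{C+1}>H^C$ and $n+m\le2q^2T\le H^\eta$, and \eqref{eq:N} gives $N\ge H^{1-\eta}$.
\end{proof}

\section{Conclusion}

Under the positivity assumption alone, every problem \eqref{eq:prob} with finite value for all initial states has an explicit finite SSP equivalent. Algorithms for finite SSP can therefore be applied to unstable plants and singular constraint matrices. For representations with polynomially many actions, the required number of states is linear in the horizon, up to an arbitrarily small power and factors polynomial in the dimension.

Two questions remain open. The best exponent of $H$ in the number of state--action pairs lies between one and two. Also, our lower bounds use (R1) and (R2), so they do not cover reformulations that are only required to match optimal values.

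\end{document}
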